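# Trained versus random weights in spherical neural networks: exact asymptotics and a smoothness threshold

Claude

*Autonomous unpublished manuscript*

**Keywords:** Neural networks; Spherical polynomials; Ridge functions; Random weights; Exact asymptotics

**Abstract.** We compare trained and random inner weights for $L^2$ approximation on the sphere $\mathbf S^d$, with $d\ge2$ fixed, by networks with one hidden layer of $n$ neurons. The activation function is the best possible one, and the sizes of the parameters are unrestricted. For the Sobolev class $W_{2r}^2$ we find the limit of $n^{2r/(d-1)}$ times the worst-case error, and show that uniformly random weights attain it in mean square. For Gevrey classes with harmonic decay $\exp(-ak^\gamma)$, $0<\gamma\le1$, there is a threshold. The ratio of the random error to the trained error tends to $1$ if $\gamma<1/2$, and grows faster than every power of $n$ if $\gamma>1/2$. The threshold comes from a representation theorem: for large $L$, free directions reduce the number of ridge functions needed for all spherical polynomials of degree $L$ by a fraction of exact order $L^{-1/2}$.

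## 1. Introduction

Feed-forward networks with a continuous non-polynomial activation function are dense in the usual function spaces (Leshno, Lin, Pinkus, & Schocken, 1993). The complexity problem asks how many neurons a given accuracy requires. If the activation function may be chosen freely, it becomes a problem about sums of ridge functions (Maiorov & Pinkus, 1999). For Sobolev classes on a ball, the order of the error was found by Maiorov (1999). See Maiorov, Meir, and Ratsaby (1999) for typical functions, and Geuchen, Salanevich, Schavemaker, and Voigtlaender (2024) for other norms and multivariate ridge functions.

On the unit sphere $\mathbf S^d\subset\mathbf R^{d+1}$, Mhaskar, Narcowich, and Ward (1999) obtained the rate $n^{-2r/d}$ on $W_{2r}^2$ for zonal function networks. Recent results for fixed weights and analytic activation functions are given by Li, Mao, and Xu (2026). Lin, Cao, and Xu (2011) added thresholds and studied the class $\Phi_{\phi,n}$ of spherical neural networks (SNNs)

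$$\sum_{i=1}^n c_i\phi(\langle w_i,x\rangle+\theta_i),\qquad w_i\in\mathbf R^{d+1},\quad c_i,\theta_i\in\mathbf R. \tag{1.1}$$

They showed that the essential rate on $W_{2r}^2$, for a suitable $\phi$, is $n^{-2r/(d-1)}$. They proposed such networks for satellite gravity data, to be fitted by back-propagation or by the extreme learning machine. The first method trains the inner weights $w_i$. The second draws them at random (Huang, Zhu, & Siew, 2006).

This leaves a basic question: how much approximation power is lost if the inner weights are not trained? In high dimension, fixed and random weights have well-known limitations (Barron, 1993; Ghorbani, Mei, Misiakiewicz, & Montanari, 2021). In the disc, Oskolkov (2008) showed that free directions are much better than equally spaced ones for harmonic functions, and Babenko and Levchenko (2012) computed exact errors for equally spaced directions. For full smoothness classes, however, the order estimates above do not distinguish trained weights from fixed ones.

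We answer the question on the sphere, in $L^2$, for the best activation function and unrestricted parameters. For fixed $d\ge2$ the results are as follows.

* **Sobolev classes.** Training gains nothing asymptotically, even in the constant. With $\beta=2r/(d-1)$, the trained error and the root mean square error of random weights on $W^2_{2r}$ are both
$$(1+o(1))\,\frac{(2\beta)^\beta}{(2\beta+1)^{\beta+1/2}}\left(\frac{2}{(d-1)!\,n}\right)^{\beta}.$$
Training also gains nothing asymptotically for almost every sample of an isotropic Gaussian field with a power-law spectrum.

* **Gevrey and analytic classes.** For harmonic decay $\exp(-ak^\gamma)$, random weights remain asymptotically optimal if $0<\gamma<1/2$. If $1/2<\gamma\le1$, training divides the error by a factor whose logarithm has exact order $n^{(2\gamma-1)/(2d-2)}$. Potentials at satellite altitude correspond to $\gamma=1$.

* **Polynomials.** Let $N_L$ be the dimension of the space of spherical harmonics of degree $L$. With fixed directions, $N_L$ ridge functions are necessary and sufficient for all spherical polynomials of degree $L$. With free directions, the number saved has exact order $N_L/\sqrt L$ as $L\to\infty$.

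We also give estimates whose constants do not depend on $d$.

Section 2 reduces the problem to finite-dimensional spaces of harmonics. Sections 3 and 4 contain the upper and lower bounds. Section 5 combines them and ends with some remarks.

Unless stated otherwise, $c,C,c_1,\ldots$ are positive constants that depend only on $d$ and on the parameters $r,a,\gamma,\nu,R$ of the example at hand. The notation $A\asymp B$ means $cB\le A\le CB$.

## 2. Notations and preliminaries

Let $d\ge2$. Norms and distances are those of the real space $L^2(\mathbf S^d)$ with normalized surface measure. For the standard facts below, see Dai and Xu (2013).

Let $\mathbf H_k$ be the space of homogeneous harmonic polynomials of degree $k$ on $\mathbf R^{d+1}$, with orthonormal basis $\{Y_{k,l}\}$. It is irreducible under rotations. Put $\Pi_L=\bigoplus_{k\le L}\mathbf H_k$, and let $f_k$ be the component of $f$ in $\mathbf H_k$. We have

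$$N_k:=\dim\mathbf H_k=h(k),\qquad h(t)=\frac{2t+d-1}{(d-1)!}\prod_{j=1}^{d-2}(t+j).$$

The polynomial $h$ has degree $d-1$ and positive coefficients. Hence, for $t\ge0$, $0\le\lambda\le1$ and $k\ge1$,

$$h(\lambda t)\ge\lambda^{d-1}h(t),\qquad N_{k+1}-N_k\asymp k^{d-2}. \tag{2.1}$$

Throughout the paper,

$$s=s(n):=\max\{k:N_k\le n\}=(1+o(1))\big((d-1)!\,n/2\big)^{1/(d-1)}.$$

The reproducing kernel $Z_k(\xi,x)$ of $\mathbf H_k$ is a polynomial in $\langle\xi,x\rangle$. For $\Xi=(\xi_1,\dots,\xi_n)\in(\mathbf S^d)^n$, let $V_k(\Xi)$ be the span of the functions $Z_k(\xi_i,\cdot)$, and let $\pi_{k,\Xi}$ be the orthogonal projection onto it.

Let $\mathcal R(\Xi)$ be the set of sums $\sum_i g_i(\langle\xi_i,\cdot\rangle)$ with square integrable terms, and let $\mathcal R_n=\bigcup_\Xi\mathcal R(\Xi)$. By the Funk–Hecke formula, the $k$th component of $g(\langle\xi,\cdot\rangle)$ is a multiple of $Z_k(\xi,\cdot)$. Also $V_k(\Xi)\subset\mathcal R(\Xi)$ for each $k$. Therefore

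$$\operatorname{dist}(f,\mathcal R(\Xi))^2=\sum_{k\ge0}\|f_k-\pi_{k,\Xi}f_k\|^2. \tag{2.2}$$

Let $G_n$ be the set of $\Xi$ such that $\dim V_k(\Xi)=\min(n,N_k)$ for all $k$ and no $\xi_i$ has first coordinate zero.

**Lemma 2.1.** *The set $G_n$ has full measure, and*
$$\operatorname{dist}(f,\mathcal R_n)=\inf_{\Xi\in G_n}\operatorname{dist}(f,\mathcal R(\Xi)).$$

**Proof.** Suppose that a nonzero $Y\in\mathbf H_k$ is orthogonal to $V_k(\xi_1,\dots,\xi_j)$. Almost every $\xi_{j+1}$ satisfies $Y(\xi_{j+1})\ne0$, and then adding it raises the dimension. This proves the first claim by induction. The second follows because $G_n$ is dense, polynomial profiles are dense, and a ridge polynomial depends continuously on its direction. □

**Lemma 2.2.** *For every continuous $\phi$ we have $\Phi_{\phi,n}\subset\mathcal R_n$. There is a real analytic $\phi_0$ such that, for every $n$ and $\Xi$, the networks $\sum_{i=1}^n\phi_0(\langle\xi_i,x\rangle+\theta_i)$ are dense in $\mathcal R(\Xi)$.*

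**Proof.** The inclusion is clear. Birkhoff (1929) constructed an entire function whose real translates are dense among entire functions, uniformly on compact sets. Let $\phi_0$ be its real part on $\mathbf R$. The translates of $\phi_0$ are then dense in $C[-1,1]$. □

For a positive nonincreasing sequence $\mu=(\mu_k)_{k\ge1}$, define

$$W_\mu=\Big\{f:\sum_{k\ge1}\mu_k^{-2}\|f_k\|^2\le1\Big\}.$$

The choice $\mu_k=(k(k+d-1))^{-r}$ gives the Sobolev class $W_{2r}^2$. The choice $\mu_k=\exp(-ak^\gamma)$ gives a Gevrey class, which is analytic when $\gamma=1$. We compare the errors for trained, fixed and random weights:

$$
\begin{aligned}
E_n^{\rm tr}&=\sup_{f\in W_\mu}\ \inf_\Xi\ \operatorname{dist}(f,\mathcal R(\Xi)),\\
E_n^{\rm fix}&=\inf_\Xi\ \sup_{f\in W_\mu}\ \operatorname{dist}(f,\mathcal R(\Xi)),\\
E_n^{\rm ran}&=\sup_{f\in W_\mu}\big(\mathbb E\operatorname{dist}(f,\mathcal R(\Xi))^2\big)^{1/2}.
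\end{aligned}
$$

In the last line the $\xi_i$ are independent and uniformly distributed.

By Lemma 2.2, $E_n^{\rm tr}$ is the deviation of $W_\mu$ from $\Phi_{\phi_0,n}$, and no continuous activation function does better. With $\phi_0$, the other two errors are reached by fitting only the thresholds. For ReLU, the logistic function, or any other continuous non-polynomial activation function, the same three numbers describe networks with $n$ distinct directions and arbitrarily many neurons per direction. This follows from the density theorem of Leshno et al. (1993).

Finally, $n^*(L)$ denotes the least $n$ such that $\Pi_L\subset\mathcal R_n$. Lemma 2.1 gives $n^*(L)\le N_L$, which is the representation used by Lin et al. (2011).

## 3. Upper bound of approximation

We begin with random weights. A similar averaging argument is used for randomized linear methods in Hilbert spaces (Novak, 1992).

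**Theorem 3.1.** *For every $f\in L^2(\mathbf S^d)$ and $n\ge1$,*

$$\operatorname{dist}(f,\mathcal R_n)^2\le\mathbb E\operatorname{dist}(f,\mathcal R(\Xi))^2=\sum_{k>s}\Big(1-\frac n{N_k}\Big)\|f_k\|^2. \tag{3.1}$$

*Consequently,*

$$E_n^{\rm tr}\le E_n^{\rm ran}=\sup_{k>s}\mu_k\sqrt{1-n/N_k},\qquad E_n^{\rm fix}=\mu_{s+1}. \tag{3.2}$$

*No distribution of $\Xi$ chosen independently of $f$ has a worst-case root mean square error below $E_n^{\rm ran}$.*

**Proof.** The symmetric operator $\mathbb E\pi_{k,\Xi}$ commutes with rotations, so it is scalar on $\mathbf H_k$. Its trace is $\min(n,N_k)$ by Lemma 2.1. Now (2.2) gives (3.1) and the formula for $E_n^{\rm ran}$.

For any other distribution the trace is at most $n$. Hence some unit vector $Y\in\mathbf H_k$ has $\mathbb E\|\pi_{k,\Xi}Y\|^2\le n/N_k$. Taking $f=\mu_kY$ proves the last assertion.

If $\Xi\in G_n$, then $\Pi_s\subset\mathcal R(\Xi)$, so $E_n^{\rm fix}\le\mu_{s+1}$. For every $\Xi$, some unit vector of $\mathbf H_{s+1}$ is orthogonal to $\mathcal R(\Xi)$. This gives the reverse inequality. □

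We next show that free directions reproduce polynomials of degree well beyond $s$. Consider the polynomial map

$$F_L:(\mathbf R^{d+1})^n\times\mathbf R^{n(L+1)}\to\bigoplus_{k=0}^L\mathbf H_k^*,\qquad F_L(w,a)=\Big(Y\mapsto\sum_{i=1}^na_{ik}Y(w_i)\Big)_{k=0}^L.$$

A *regular zero* of a map is a zero at which its differential is onto.

Studying this differential is Terracini's classical method. Over the reals it normally gives only an open set of targets, and passing to all targets doubles the number of terms (Blekherman & Teitler, 2015). Doubling would destroy the saving we seek. We therefore look for a point of surjectivity that is also a zero.

**Lemma 3.1.** *If $F_L$ has a regular zero, then $\Pi_L\subset\mathcal R_n$.*

**Proof.** The image of $F_L$ contains a neighborhood of $0$. Since $F_L$ is linear in $a$, it is onto. Given $P\in\Pi_L$, choose $(w,a)$ so that $\langle P_k,Y\rangle=\sum_ia_{ik}Y(w_i)$ for all $Y\in\mathbf H_k$ and $k\le L$. Write $w_i=|w_i|\xi_i$ with $\xi_i\in\mathbf S^d$. Then

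$$P=\sum_{i=1}^n\sum_{k=0}^La_{ik}|w_i|^kZ_k(\xi_i,\cdot)\in\mathcal R_n.\qquad\square$$

We first construct a regular zero for $d=2$. For a form $q(x_1,x_2)$ of degree $k-1$, put

$$Tq=\sum_{j\ge0}\frac{(-1)^jx_3^{2j+1}}{(2j+1)!}\,(\partial_1^2+\partial_2^2)^jq.$$

This is the unique harmonic polynomial that vanishes on the plane $x_3=0$ and has normal derivative $q$ there. It is homogeneous of degree $k$.

**Lemma 3.2.** *Let $L\ge1$, $\kappa=\lfloor\sqrt L\rfloor$ and $b=L-\kappa$. There are points $v_1,\dots,v_b\in\mathbf R^3$ and a real linear form $\ell(x_1,x_2)$ with the following property. If $q_k$ is a form of degree $k-1$ in $x_1,x_2$ for $1\le k\le L$, and*

$$(Tq_k)(v_i)=0\ \text{ for all } i,k,\qquad\sum_{k=1}^L\ell^{L-k}q_k=0, \tag{3.3}$$

*then all $q_k$ vanish.*

**Proof.** The maximal minors of the linear system (3.3) are polynomials in the $v_i$ and the coefficients of $\ell$. A polynomial that is nonzero at a complex point is nonzero at some real point. It is therefore enough to find complex $v_i$ and $\ell$ for which (3.3) has only the zero solution over $\mathbf C$.

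Use the coordinates $z=x_1+\mathrm ix_2$ and $z'=x_1-\mathrm ix_2$, so that $\partial_1^2+\partial_2^2=4\partial_z\partial_{z'}$. Write

$$q_k=\sum_{m=0}^{k-1}q_{k,m}\,z^m(z')^{k-1-m}.$$

For $\zeta\ne0$ let $v(\zeta)$ be the point with $z=\zeta$, $z'=1/\zeta$ and $x_3=\mathrm i$. Let $(x)_j$ denote the rising factorial. Since $(2j+1)!=4^jj!\,(3/2)_j$, we obtain

$$(Tq_k)(v(\zeta))=\mathrm i\,\zeta^{1-k}\sum_{m=0}^{k-1}q_{k,m}u_{k,m}\zeta^{2m},$$

where, by the Chu–Vandermonde identity,

$$u_{k,m}=\sum_{j\ge0}\frac{(-m)_j(m+1-k)_j}{j!\,(3/2)_j}=\frac{(3/2)_{k-1}}{(3/2)_m\,(3/2)_{k-1-m}}. \tag{3.4}$$

Let $\omega(X)$ be a polynomial of degree $b$ with distinct nonzero roots $\zeta_1^2,\dots,\zeta_b^2$. Take $v_i=v(\zeta_i)$ and $\ell=z'$. The first condition in (3.3) says that

$$\sum_mq_{k,m}u_{k,m}X^m=\omega(X)p_k(X),$$

where $\deg p_k<k-b$, and $p_k=0$ for $k\le b$. The second condition then becomes

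$$\sum_{\max(b,m)<k\le L}u_{k,m}^{-1}\,[X^m](\omega p_k)=0,\qquad 0\le m<L. \tag{3.5}$$

Here $[X^m]$ denotes the coefficient of $X^m$.

The system (3.5) for the $p_k$ makes sense for every $\omega$ of degree at most $b$. Having only the zero solution is an open condition on $\omega$, and polynomials with $b$ distinct nonzero roots are dense. So it suffices to check this condition for

$$\omega_0(X)=\sum_{l=0}^{\kappa-1}X^{l\kappa},$$

whose degree is $\kappa^2-\kappa\le b$.

Write $p_k=\sum_jp_{k,j}X^j$. Since $\deg p_k<\kappa$, we have $[X^{l\kappa+j}](\omega_0p_k)=p_{k,j}$ for $0\le j,l<\kappa$. Fix $j$. The coefficient $p_{k,j}$ occurs only for $k=b+j+1+t$ with $0\le t<\kappa-j$. For $m=l\kappa+j$,

$$(3/2)_{k-1-m}=(3/2)_{b-l\kappa}\,(y_l)_t,\qquad y_l=\tfrac32+b-l\kappa.$$

Substitute (3.4) into (3.5) and cancel the nonzero factors that do not depend on $t$. This gives

$$\sum_{t=0}^{\kappa-j-1}\frac{p_{b+j+1+t,\,j}}{(3/2)_{b+j+t}}\,(y_l)_t=0,\qquad l=0,\dots,\kappa-1.$$

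The left side is a polynomial of degree less than $\kappa$, evaluated at $\kappa$ distinct points $y_l$. Hence this polynomial is zero. The polynomials $(y)_t$ are linearly independent, so all $p_{k,j}$ vanish. □

**Lemma 3.3.** *Let $d=2$, $L\ge0$ and $n=n_2(L):=2L+2-\lfloor\sqrt L\rfloor$. Then $F_L$ has a regular zero.*

**Proof.** For $L=0$, take $a=0$. For $L\ge1$, choose $L+2$ pairwise non-proportional vectors $\eta_i$ in the plane $x_3=0$. Binary forms of degree $L$ form a space of dimension $L+1$, on which any $L+1$ of the evaluations at the $\eta_i$ are independent. Thus there are numbers $\lambda_i$, all nonzero, with

$$\sum_i\lambda_ip(\eta_i)=0\quad\text{for every binary form $p$ of degree $L$.} \tag{3.6}$$

As weights take the $\eta_i$ together with the $b$ points of Lemma 3.2. Their number is $L+2+b=n$. Give $\eta_i$ the coefficients $a_{ik}=\lambda_i\ell(\eta_i)^{L-k}$, and give the other points zero coefficients. Applying (3.6) to $\ell^{L-k}Y|_{x_3=0}$ for $Y\in\mathbf H_k$ shows that this is a zero of $F_L$.

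Suppose that $(Y_k)\in\bigoplus_{k\le L}\mathbf H_k$ annihilates the range of the differential. Differentiation in $a_{ik}$ shows that each $Y_k$ vanishes at all $n$ weights. Thus $Y_0=0$, and each $Y_k$ vanishes on the plane $x_3=0$. So $Y_k=Tq_k$ for $k\ge1$, and the first condition in (3.3) holds.

Differentiation in the third coordinate of $\eta_i$ gives

$$\lambda_i\sum_{k=1}^L\ell(\eta_i)^{L-k}q_k(\eta_i)=0.$$

The binary form $\sum_k\ell^{L-k}q_k$ has degree $L-1$ and vanishes in $L+2$ directions, so it is zero. By Lemma 3.2 all $Y_k$ vanish. Hence the differential is onto. □

We can now prove the main result of this section. The second limit in the proof is in the spirit of Draisma's (2008) tropical method for secant varieties.

**Theorem 3.2.** *On $\mathbf S^2$ we have $n^*(L)\le2L+2-\lfloor\sqrt L\rfloor$. For every $d\ge2$ and all sufficiently large $L$,*

$$n^*(L)\le\big(1-cL^{-1/2}\big)N_L. \tag{3.7}$$

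**Proof.** For $d=2$ both claims follow from Lemmas 3.1 and 3.3, since $N_L=2L+1$.

Let $d\ge3$, and write the points of $\mathbf R^{d+1}$ as $(x,y)\in\mathbf R^3\times\mathbf R^{d-2}$. Let $\alpha,\alpha'$ denote multi-indices with $d-2$ entries. The identity $\sum_kN_kt^k=(1+t)(1-t)^{-d}$ gives

$$N_k=\sum_{|\alpha|\le k}\big(2(k-|\alpha|)+1\big). \tag{3.8}$$

We show that $F_L$ has a regular zero for $n=\sum_{|\alpha|\le L}n_2(L-|\alpha|)$. We use twice a consequence of the implicit function theorem: a polynomial map with a regular zero still has one after a small change of its coefficients, the degree remaining bounded.

*First limit.* For a harmonic form $H$ of degree $j$ on $\mathbf R^3$, put

$$Y_{H,\alpha}(x,y)=\sum_{l\ge0}b_l|x|^{2l}H(x)\,\Delta_y^l y^\alpha,\qquad b_0=1,\quad b_l=-\frac{b_{l-1}}{2l(2l+2j+1)}.$$

This polynomial is harmonic, and its part of lowest degree in $x$ is $H(x)y^\alpha$. Let $H$ run through a basis in each degree $j$. The polynomials with $j+|\alpha|=k$ are then independent, and by (3.8) they form a basis of $\mathbf H_k$.

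Use these bases to write the components of $F_L$. Substitute $w_i=(\rho x_i,y_i)$ and divide the $(H,\alpha)$ component by $\rho^j$. These changes are invertible for $\rho>0$. As $\rho\to0$, the map tends to the map $F^0$ with components

$$\sum_ia_{i,j+|\alpha|}H(x_i)y_i^\alpha,\qquad j=\deg H,\quad j+|\alpha|\le L.$$

It suffices to find a regular zero of $F^0$.

*Second limit.* Split the indices $i$ into groups $A_{\alpha'}$ of sizes $n_2(L-|\alpha'|)$. Let $\tau>0$, and let $\|\cdot\|_2$ be the Euclidean norm. For $i\in A_{\alpha'}$, set

$$y_i=(\tau^{-2\alpha'_1},\dots,\tau^{-2\alpha'_{d-2}}),\qquad a_{ik}=\tau^{\|\alpha'\|_2^2}\,\tilde a_{i,k-|\alpha'|},$$

where coefficients with a negative second index are zero. Multiply the $(H,\alpha)$ component by $\tau^{\|\alpha\|_2^2}$. As a function of $(x,\tilde a)$, it becomes

$$\sum_{\alpha'}\tau^{\|\alpha-\alpha'\|_2^2}\sum_{i\in A_{\alpha'}}\tilde a_{i,\,j+|\alpha|-|\alpha'|}H(x_i).$$

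As $\tau\to0$, this tends to $\sum_{i\in A_\alpha}\tilde a_{ij}H(x_i)$. The limit map is the direct product over $\alpha$ of the maps $F_{L-|\alpha|}$ for $\mathbf S^2$, so it has a regular zero by Lemma 3.3. For small $\tau$, a restriction of $F^0$ therefore has a regular zero. This point is also a regular zero of $F^0$.

Lemma 3.1 and (3.8) now give

$$N_L-n^*(L)\ge\sum_{|\alpha|\le L}\big(\lfloor\sqrt{L-|\alpha|}\rfloor-1\big)\ge cL^{d-3/2}$$

for large $L$. Since $N_L\asymp L^{d-1}$, this is (3.7). □

**Corollary 3.1.** *There is $c_1=c_1(d)>0$ such that, for $n\ge n_0(d)$ and every $\mu$,*

$$E_n^{\rm tr}\le\mu_{s+\lceil c_1\sqrt s\,\rceil}. \tag{3.9}$$

**Proof.** Let $L=s+\lceil c_1\sqrt s\,\rceil$. By (2.1) and (3.7),
$$n^*(L)\le(1-cL^{-1/2})(L/s)^{d-1}N_s\le n$$
if $c_1$ is small and $s$ is large. Thus $\mathcal R_n$ contains $\Pi_L$, and every $f\in W_\mu$ lies within $\mu_{L+1}\le\mu_L$ of $\Pi_L$. □

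## 4. Lower bound of approximation

As in Maiorov (1999) and Lin et al. (2011), the lower bound rests on counting sign patterns of polynomials. Here we count patterns only in the $dn$ variables that describe the directions. The linear parameters are removed exactly by orthogonal projection, which is why no constant is lost.

We use two known facts.

**Lemma 4.1.**

(a) (Warren, 1968; Pollack & Roy, 1993.) *A family of $K$ real polynomials of degree at most $\delta\ge1$ in $p$ variables takes at most $(8e\delta K)^p$ sign patterns in $\{-,0,+\}^K$.*

(b) (Dasgupta & Gupta, 2003, Lemma 2.2.) *Let $f$ be uniform on the unit sphere of $\mathbf R^m$, let $Q$ be an orthogonal projection of rank $M$ with $0<M<m$, and let $0<\theta<1$. Then*
$$\mathbb P\big(\|Qf\|^2\le\theta M/m\big)\le(\theta e^{1-\theta})^{M/2}.$$

Let $I$ be a finite nonempty set of degrees $k>s$. Put

$$\mathbf H_I=\bigoplus_{k\in I}\mathbf H_k,\qquad m=\sum_{k\in I}N_k,\qquad M=\sum_{k\in I}(N_k-n).$$

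Note that $m\ge3$. For $\Xi\in G_n$, the projection $\pi_\Xi=\bigoplus_{k\in I}\pi_{k,\Xi}$ on $\mathbf H_I$ has a kernel of dimension $M$.

**Lemma 4.2.** *For $0<\varepsilon\le1$, the set $\{\pi_\Xi:\Xi\in G_n\}$ contains an $\varepsilon$-net in the operator norm with at most $(220m^5/\varepsilon)^{dn}$ elements.*

**Proof.** Each $\xi_i$ is proportional to a vector $(1,t_i)$ with $t_i\in\mathbf R^d$. The $N_k\times n$ matrix $A_k=(Y_{k,l}(1,t_i))_{l,i}$ has rank $n$, and

$$\pi_{k,\Xi}=A_k(A_k^TA_k)^{-1}A_k^T.$$

Every entry lies in $[-1,1]$ and has the form $p/q$, where $q=\det A_k^TA_k>0$. Both $p$ and $q$ are polynomials of degree at most $2nk\le2m^2$ in the $dn$ variables $t$.

For each of the at most $m^2$ entries, consider the polynomials $p-(j\varepsilon/m)q$ with integers $|j|\le m/\varepsilon+1$. There are at most $5m^3/\varepsilon$ of them in all. If two configurations give the same sign pattern, the entries of their projections differ by at most $\varepsilon/m$. The projections then differ by at most $\varepsilon$ in norm. Choose one configuration for each pattern that occurs, and apply Lemma 4.1(a), noting that $80e<220$. □

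**Theorem 4.1.** *Let $d\ge2$, $n\ge1$, and let $I,m,M$ be as above.*

(a) *With probability at least $1-m^{-dn}$, a uniformly random unit vector $f\in\mathbf H_I$ satisfies*

$$\operatorname{dist}(f,\mathcal R_n)\ge\frac{\sqrt M-8\sqrt{dn\log m}}{\sqrt m}. \tag{4.1}$$

(b) *If $M>dn$, then some $f\in\mathbf H_I$ is not in the closure of $\mathcal R_n$.*

(c) *If $M\ge2dn$, then some unit vector $f\in\mathbf H_I$ satisfies $\operatorname{dist}(f,\mathcal R_n)\ge m^{-14}$.*

**Proof.** By (2.2) and Lemma 2.1, $\operatorname{dist}(f,\mathcal R_n)=\inf_{\Xi\in G_n}\|f-\pi_\Xi f\|$. Apply Lemma 4.1(b) to the complement of each projection in the net. This gives

$$\mathbb P\Big(\operatorname{dist}(f,\mathcal R_n)<\sqrt{\theta M/m}-\varepsilon\Big)\le\Big(\frac{220m^5}\varepsilon\Big)^{dn}(\theta e^{1-\theta})^{M/2}. \tag{4.2}$$

For (a), let $\delta=7\sqrt{dn\log m/M}$. There is nothing to prove if $\delta\ge1$. Otherwise take $\theta=1-\delta$ and $\varepsilon=1/m$. We have $220m^6\le m^{11}$ and $\theta e^{1-\theta}\le e^{-\delta^2/2}$. So the right side of (4.2) is at most $m^{(11-49/4)dn}\le m^{-dn}$. Since $\sqrt\theta\ge1-\delta$ and $1/m\le\sqrt{dn\log m/m}$, we obtain (4.1).

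For (b) and (c), take $\theta=\tau^2$ and $\varepsilon=\frac\tau2\sqrt{M/m}$ with $0<\tau<1$. Then the probability that $\operatorname{dist}(f,\mathcal R_n)<\varepsilon$ is at most

$$\big(440m^{11/2}/\tau\big)^{dn}\big(\sqrt e\,\tau\big)^M.$$

If $M>dn$, this tends to zero with $\tau$, which proves (b). If $M\ge2dn$, it is at most $(440e\,m^{11/2}\tau)^{M/2}$, which is less than $1$ for $\tau=m^{-13}$. In that case $M\ge4$, so $\varepsilon\ge m^{-14}$. □

**Corollary 4.1.** *For all $d\ge2$ and $L\ge1$,*

$$n^*(L)\ge\Big(1-\sqrt{2d(d-1)/L}\Big)N_L. \tag{4.3}$$

**Proof.** Let $n=n^*(L)$ and $\delta=(d-1)N_L/L$. By (2.1), $N_{L-j}\ge N_L-j\delta$ for $0\le j\le L$. Also $N_L-n\le L\delta$. Theorem 4.1(b) gives

$$dN_L\ge dn\ge\sum_{k\le L}(N_k-n)_+\ge\sum_{j\ge0}(N_L-n-j\delta)_+\ge\frac{(N_L-n)^2}{2\delta}.$$

Solving for $n$ gives (4.3). □

The next theorem limits the benefit of training on all classes $W_\mu$ at once.

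**Theorem 4.2.**

(a) *For $0<\varepsilon<1$ there are $C_1$ and $n_0$, depending only on $d$ and $\varepsilon$, such that for $n\ge n_0$ and every $\mu$,*

$$E_n^{\rm tr}\ge(1-\varepsilon)E_{n'}^{\rm ran},\qquad n'=\Big\lceil n\Big(1+C_1\sqrt{\tfrac{\log s}{s}}\Big)\Big\rceil. \tag{4.4}$$

(b) *There are $c$ and $C_2$, depending only on $d$, such that for $n\ge n_0(d)$ and every $\mu$,*

$$E_n^{\rm tr}\ge c\,s^{-14d}\,\mu_{s+\lceil C_2\sqrt s\,\rceil}. \tag{4.5}$$

**Proof.** (a) Put $J=\lceil A\sqrt{s\log s}\,\rceil$, with $A\ge1$ to be chosen, and $C_1=4(d-1)A$. For large $s$ we have $(d-1)J/s\le1/2$ and $n'/n\ge1+2(d-1)J/s$.

Let $k$ be any degree with $N_k>n'$. Then $k>s$, and (2.1) gives

$$N_{k-J}\ge\big(1-(d-1)J/s\big)N_k\ge\frac n{n'}N_k>n.$$

For $I=\{k-J,\dots,k\}$ it follows that

$$\frac Mm\ge1-\frac n{N_{k-J}}\ge1-\frac{n'}{N_k}.$$

Moreover, $dn\log m\le Cs^{d-1}\log k$. If $k\le s^2$, then (2.1) gives

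$$M\ge\sum_{j=0}^J(N_{k-J+j}-N_{k-J})\ge cJ^2s^{d-2}\ge cA^2s^{d-1}\log s.$$

If $k>s^2$, then $M\ge N_k-n\ge ck^{d-1}\ge cs^{d-1}\sqrt k$. In both cases $8\sqrt{dn\log m}\le\varepsilon\sqrt M$, provided that first $A$ and then $n_0$ are large enough.

Theorem 4.1(a) now provides a unit vector $f\in\mathbf H_I$ with
$$\operatorname{dist}(f,\mathcal R_n)\ge(1-\varepsilon)\sqrt{1-n'/N_k}.$$
Since $\mu$ is nonincreasing, $\mu_kf\in W_\mu$. Take the supremum over $k$ and use (3.2).

(b) Let $L=s+\lceil C_2\sqrt s\,\rceil$ and $I=\{s+1,\dots,L\}$. For $C_2$ large enough,

$$M\ge\sum_{k\in I}(N_k-N_{s+1})\ge cC_2^2s^{d-1}\ge2dn.$$

Also $m\le Cs^d$. Multiply the function of Theorem 4.1(c) by $\mu_L$. □

## 5. Conclusions and remarks

By (3.7) and (4.3), for fixed $d\ge2$ and $L\to\infty$,

$$N_L-n^*(L)\asymp N_L/\sqrt L.$$

We now combine the bounds for smoothness classes. In Theorems 5.1–5.3, the dimension $d\ge2$ is fixed and $n\to\infty$.

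**Theorem 5.1.** *Let $r>0$ and $\beta=2r/(d-1)$. On the Sobolev class $W_{2r}^2$,*

$$\lim n^\beta E_n^{\rm tr}=\lim n^\beta E_n^{\rm ran}=\Big(\frac2{(d-1)!}\Big)^\beta\frac{(2\beta)^\beta}{(2\beta+1)^{\beta+1/2}},$$

*whereas $\lim n^\beta E_n^{\rm fix}=(2/(d-1)!)^\beta$.*

**Proof.** We have $\mu_kN_k^\beta\to(2/(d-1)!)^\beta$. The numbers $u=n/N_k$ with $k>s$ become dense in $(0,1)$, and $u^\beta\sqrt{1-u}$ is largest at $u=2\beta/(2\beta+1)$. Thus (3.2) gives the limits for $E_n^{\rm ran}$ and $E_n^{\rm fix}$. In (4.4) we have $n'/n\to1$, and $\varepsilon$ is arbitrary. Together with $E_n^{\rm tr}\le E_n^{\rm ran}$, this gives the limit for $E_n^{\rm tr}$. □

Thus the asymptotic advantage of trained over fixed weights on a Sobolev class is obtained in full by randomization, without looking at the target.

**Theorem 5.2.** *Let $\mu_k=\exp(-ak^\gamma)$ with $a>0$ and $0<\gamma\le1$. Let $t\ge0$ solve $h(t)=n$.*

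(a) *If $\gamma<1/2$, then $E_n^{\rm tr}$ and $E_n^{\rm ran}$ both equal*

$$(1+o(1))\sqrt{\frac{d-1}{2ea\gamma}}\;t^{-\gamma/2}\exp(-at^\gamma). \tag{5.1}$$

(b) *If $\gamma=1/2$, then $1\le E_n^{\rm ran}/E_n^{\rm tr}\le\exp(C\sqrt{\log n})$.*

(c) *If $\gamma>1/2$, then*

$$\log\frac{E_n^{\rm ran}}{E_n^{\rm tr}}\asymp\log\frac{E_n^{\rm fix}}{E_n^{\rm tr}}\asymp n^{\frac{2\gamma-1}{2(d-1)}}.$$

**Proof.** We first show that $E_n^{\rm ran}$ is given by (5.1) for every $\gamma<1$. In (3.2) write $k=t+vt^{1-\gamma}$. The admissible $v>0$ form a grid whose mesh tends to zero. Uniformly for bounded $v$,

$$t^{\gamma/2}e^{at^\gamma}\mu_k\sqrt{1-h(t)/h(k)}=\sqrt{(d-1)v}\;e^{-a\gamma v}+o(1).$$

For all $v>0$ and $t\ge1$, (2.1) gives $1-h(t)/h(k)\le(d-1)vt^{-\gamma}$. Concavity gives $k^\gamma-t^\gamma\ge(1+v)^\gamma-1$. Hence the left side is uniformly small for large $v$. Maximizing at $v=1/(2a\gamma)$ yields (5.1).

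Replacing $n$ by the number $n'$ in (4.4) changes $t$ by $O(\sqrt{t\log t})$. It therefore changes $t^\gamma$ by $O(t^{\gamma-1/2}\sqrt{\log t})$. This is $o(1)$ if $\gamma<1/2$, and $O(\sqrt{\log n})$ if $\gamma=1/2$. Parts (a) and (b) follow from (3.2) and (4.4).

For (c), take $k=s+2$ in (3.2). This gives

$$cs^{-1/2}\mu_{s+2}\le E_n^{\rm ran}\le E_n^{\rm fix}=\mu_{s+1}.$$

So the logarithms of both errors are $-as^\gamma+O(\log s)$. On the other hand, (3.9) and (4.5) give

$$-\log E_n^{\rm tr}-as^\gamma\asymp s^{\gamma-1/2}.$$

Since $s\asymp n^{1/(d-1)}$, part (c) follows. □

The threshold has a simple explanation. The error on a Gevrey class is decided by about $s^{1-\gamma}$ degrees just above $s$. Training removes about $s^{1/2}$ of them. The two numbers agree when $\gamma=1/2$.

The optimality of untrained weights also holds for individual targets.

**Theorem 5.3.** *Let $f=\sum_k\sigma_k\sum_lg_{k,l}Y_{k,l}$, where the $g_{k,l}$ are independent standard Gaussian variables and $\sigma_k^2N_kk^{2\nu+1}\to1$ for some $\nu>0$. Let $\Xi_n\in G_n$ be any configurations chosen independently of $f$. Then, almost surely, $\operatorname{dist}(f,\mathcal R_n)$ and $\operatorname{dist}(f,\mathcal R(\Xi_n))$ both equal*

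$$(1+o(1))\sqrt{\frac{d-1}{2\nu(2\nu+d-1)}}\;s^{-\nu}.$$

**Proof.** Let $I$ be either $\{k>s\}$ or $\{s<k\le s^2\}$. For fixed $\Xi\in G_n$ put
$$X_{I,\Xi}=\Big(\sum_{k\in I}\|f_k-\pi_{k,\Xi}f_k\|^2\Big)^{1/2}.$$
For both choices of $I$,

$$\mathbb EX_{I,\Xi}^2=\sum_{k\in I}\sigma_k^2(N_k-n)=(1+o(1))\,s^{-2\nu}\int_1^\infty u^{-2\nu-1}(1-u^{1-d})\,du.$$

The integral equals $(d-1)/(2\nu(2\nu+d-1))$.

As a function of the $g_{k,l}$, the variable $X_{I,\Xi}$ has Lipschitz constant at most $Cs^{-\nu-d/2}$ for large $s$. Fix $\varepsilon>0$. By Gaussian concentration (Ledoux, 2001), $X_{I,\Xi}$ differs from $(\mathbb EX_{I,\Xi}^2)^{1/2}$ by more than $\varepsilon s^{-\nu}$ with probability at most $2\exp(-c\varepsilon^2s^d)$, for large $s$.

With the first choice of $I$ and $\Xi=\Xi_n$, the Borel–Cantelli lemma gives the claim for $\mathcal R(\Xi_n)$. This also gives the upper bound for $\mathcal R_n$.

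With the second choice, Lemma 4.2 supplies an $s^{-\nu-1}$-net of size at most $\exp(Cs^{d-1}\log s)$. The union bound over this net is still summable in $n$. Passing from the net to all of $G_n$ costs at most $s^{-\nu-1}\|f\|=o(s^{-\nu})$. Lemma 2.1 now gives the lower bound for $\mathcal R_n$. □

Lin et al. (2011) suggested that SNNs might circumvent the curse of dimensionality. The next theorem shows how much training can contribute to this on the classes $W_\mu$.

**Theorem 5.4.** *The following hold with absolute constants, for all $d\ge2$.*

(a) *For every $\mu$ and $n\ge1$, we have $E_n^{\rm tr}\ge\frac12E_N^{\rm fix}$ with $N=\lceil Cdn\log(dn)\rceil$.*

(b) *For every $L\ge1$, we have $n^*(L)\asymp N_L\min\{1,(L+d)/d^2\}$.*

**Proof.** (a) Let $k$ be the least degree with $N_k>N$, and take $I=\{k\}$. If $C$ is large enough, the right side of (4.1) is at least $1/2$. Hence $E_n^{\rm tr}\ge\mu_k/2=E_N^{\rm fix}/2$.

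(b) Put $D_k=\dim\Pi_k$. The ratio

$$\frac{D_k}{N_k}=\frac{(2k+d)(k+d-1)}{d\,(2k+d-1)}\asymp\frac{k+d}d$$

increases with $k$. So we must show that $n^*(L)\asymp\min\{N_L,D_L/d\}$.

For the lower bound, suppose that $n=n^*(L)\le N_L/2$. Let $j$ be the largest degree with $N_j\le3N_L/4$. Then $D_j\le3D_L/4$, and $N_k-n\ge N_k/3$ for $k>j$. Theorem 4.1(b) gives $dn\ge(D_L-D_j)/3\ge D_L/12$.

For the upper bound we use two results on Waring rank. For $k\ge3$, the generic complex rank of forms of degree $k$ in $d+1$ variables is at most $\lceil\binom{k+d}d/(d+1)\rceil+1$ (Alexander & Hirschowitz, 1995). The maximal real rank is at most twice the generic complex rank (Blekherman & Teitler, 2015). Thus every real form of degree $k$ is a linear combination of at most $2\binom{k+d}d/(d+1)+4$ powers of real linear forms. For $k\le2$ this bound is elementary.

Every element of $\Pi_L$ is the restriction of a sum of two forms, of degrees $L$ and $L-1$. The dimensions of these two spaces of forms add up to $D_L$. Hence $n^*(L)\le2D_L/(d+1)+8\le10D_L/d$. Finally, $n^*(L)\le N_L$. □

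We return to the satellite problem. Consider potentials that are harmonic outside the unit ball of $\mathbf R^3$, vanish at infinity, and have boundary values of norm at most $1$. On the sphere of radius $R>1$ they form, up to the constant term, the class $W_\mu$ with $\mu_k=R^{-k-1}$. By Theorem 3.1, any fixed or random choice of $n$ weights has worst-case root mean square error at least $cn^{-1/2}R^{-n/2}$. For trained weights and large $n$,

$$c\,n^{-28}R^{-n/2-2\sqrt n}\le E_n^{\rm tr}\le C\,R^{-n/2-\sqrt{n/8}}.$$

The upper bound is Theorem 3.2 with $L=\lfloor n/2+\sqrt{n/8}\rfloor-2$. The lower bound is Theorem 4.1(c) with $I=\{s+1,\dots,\lceil n/2+2\sqrt n\rceil\}$, for which $M\ge4n$. For a given number of neurons, training therefore gains more than any power of $n$ in accuracy. Adding $O(\sqrt n)$ random neurons makes up the difference.

Three questions remain open. The constants in the $L^{-1/2}$ terms of (3.7) and (4.3) do not match. At $\gamma=1/2$ we do not know whether the gain from training is bounded. Finally, our results concern approximation power only: Lemma 3.1 may produce very large coefficients, and we do not know whether the gain in Theorem 5.2(c) can be obtained by a numerically stable algorithm.
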